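# Hedging Against an Adversary Who Can Jump: The Exact Minimax Option Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the option hedging game of Abernethy, Bartlett, Frongillo and Wibisono, in which Nature chooses the returns of an asset subject to a budget $c$ on their sum of squares and a bound $\zeta$ on each one. The value of this game was known to approach the Black-Scholes price as $\zeta\to0$. We determine it exactly, in the limit of frequent trading, for every $c$ and every $\zeta<1$, for a class of payoffs that includes calls and puts. The price is a composition of $\lceil c/\zeta^2\rceil$ explicit operators, and its derivative gives an optimal hedge. The worst-case price path has no Brownian component: it drifts toward a threshold and jumps away from it. The same solution holds when Nature is given an arbitrary list of jump sizes, which it should spend from smallest to largest. As a consequence we obtain sharp inequalities for martingales with bounded increments and bounded realized variance.

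## 1 Introduction

A *European call option* with strike $K$ pays $g_{\rm EC}(S)=\max\{0,S-K\}$, where $S$ is the price of an underlying asset at expiration. A firm that sells the option can offset its liability by trading the asset, and the capital needed to do so is a natural price for the contract. Black and Scholes [3] computed this capital when the asset follows a geometric Brownian motion. Their hedge depends on the continuity of the path, and a jump leaves the seller exposed.

How much capital is enough if an adversary sets the prices? DeMarzo, Kremer and Mansour [5] obtained bounds through regret minimization. Abernethy, Frongillo and Wibisono [2] showed that the minimax price tends to the Black-Scholes price under a variance constraint on each round, and Lam and Liu [9] studied related games with per-round uncertainty sets. Abernethy, Bartlett, Frongillo and Wibisono [1] then asked only that the squared returns sum to at most $c$ and that no return exceed $\zeta$ in size. They proved that, as trading becomes frequent, the minimax price is within $O(\zeta^{1/4})$ of the Black-Scholes price.

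That theorem identifies the price only when the jumps vanish. The size of a crash, however, does not shrink when the Investor trades more often. For fixed $\zeta$, the theorem gives neither the minimax price, nor an optimal hedge, nor a worst-case path.

The opposite extreme, in which there is no jump bound, is also understood. DeMarzo et al. [6] solved for the optimal strategy under a bound on quadratic variation alone. In harmonic analysis, Stolyarov, Vasyunin, Zatitskiy and Zlotnikov [10] maximized $\mathbb E f(M_\infty)$ over martingales with bounded square function when $f''$ is unimodal, using the Bellman functions for BMO [8]. There the extremal martingale spends its whole budget on one jump. Once the jump bound is active, Nature must decide how to divide the budget and in what order to spend it, and both decisions may depend on the path so far.

In this paper we solve the game for all $c$ and all $\zeta<1$, for payoffs whose curvature has a single peak. Both decisions turn out to be independent of the path. Nature divides the budget into as many jumps of size $\zeta$ as possible, spends the remainder first, and makes each jump by an explicit rule. In fact we solve a more general game, with a separate bound on the sum of the $l$ largest squared returns for each $l$. The main new ingredient is an exchange inequality (Lemma 10), which shows that no other division or ordering can profit against our hedge.

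## 2 The One-Jump Formula

We first describe the process that takes the place of Brownian motion. Fix a size $0<\zeta<1$, a direction $\sigma\in\{\pm1\}$ and a time $\tau\in[0,\infty)$. Let $\xi$ be exponential with mean one, and let $\varepsilon$ be an independent uniform sign.

The price drifts along $Se^{-\sigma\zeta t}$ until time $\xi$, when it jumps by the return $\sigma\zeta$. If time $\tau$ comes first, it jumps at that time by the return $\varepsilon\zeta$. We call this a *phase* of size $\zeta$. It multiplies the price by

$$Y_{\sigma,\tau}=\begin{cases}e^{-\sigma\zeta\xi}(1+\sigma\zeta),&\xi<\tau,\\ e^{-\sigma\zeta\tau}(1+\varepsilon\zeta),&\xi\ge\tau,\end{cases}$$

and direct integration gives $\mathbb E Y_{\sigma,\tau}=1$. For a continuous function $h$ on $(0,\infty)$, define

$$T_\zeta h(S)=\sup_{\sigma,\tau}\ \mathbb E\,h(S\,Y_{\sigma,\tau}),\qquad T_0h=h. \tag{1}$$

The operator $T_\zeta$ is monotone and preserves convexity and Lipschitz constants. It is nonexpansive in the norm $\|h\|=\sup_S|h(S)|/(1+S)$. For the call, we verify in Appendix D that, with $K_1=K/(1-\zeta^2)$,

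$$T_\zeta g_{\rm EC}(S)=\begin{cases}\dfrac{K\zeta}{2(1-\zeta)}\,(S/K_1)^{1/\zeta},&S\le K_1,\\[2mm] S-K+\dfrac{K\zeta}{2(1+\zeta)}\,(K_1/S)^{1/\zeta},&S\ge K_1.\end{cases} \tag{2}$$

**Remark.** A single phase corresponds to the problem without a jump bound, treated in [6] and, in additive form, in [10]. We claim no novelty for that case. Our subject is how phases combine.

## 3 The Minimax Hedging Game

The game has $n$ rounds, and the asset starts at price $S$. In round $i$ the Investor holds $\Delta_i\in\mathbb R$ dollars of the asset, and Nature then chooses a return $r_i$. For an option with payoff $g$, the Investor's final loss is

$$g\Big(S\prod_{i=1}^n(1+r_i)\Big)-\sum_{i=1}^n\Delta_ir_i .$$

**Constraining Nature.** A *profile* is a list $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_m)$ with $1>\zeta_1\ge\dots\ge\zeta_m>0$. We set $\zeta_j=0$ for $j>m$ and ignore zero entries. Let $c_l=\zeta_1^2+\dots+\zeta_l^2$. A sequence of returns is $\boldsymbol\zeta$-*admissible* if

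$$\sum_{i\in I}r_i^2\le c_{|I|}\qquad\text{for every set of rounds } I.$$

To recover the constraints $\sum_i r_i^2\le c$ and $|r_i|\le\zeta$ of [1], write $c=m\zeta^2+\eta^2$ with $m$ an integer and $0\le\eta<\zeta$. The profile $(\zeta,\dots,\zeta,\eta)$ then has $c_l=\min\{l\zeta^2,c\}$. Other profiles describe other markets. For example, $(0.2,0.02,\dots,0.02)$ has room for one crash and many ordinary moves.

For $|r|\le\zeta_1$, choose $j\le m$ with $\zeta_{j+1}\le|r|\le\zeta_j$. Let $\boldsymbol\zeta\ominus r$ be the profile in which the two entries $\zeta_j,\zeta_{j+1}$ are replaced by the single entry

$$\beta=\sqrt{\zeta_j^2+\zeta_{j+1}^2-r^2}.$$

Its partial sums of squares are $\min\{c_l,c_{l+1}-r^2\}$. Hence $(r_1,\dots,r_n)$ is $\boldsymbol\zeta$-admissible exactly when $|r_1|\le\zeta_1$ and $(r_2,\dots,r_n)$ is $(\boldsymbol\zeta\ominus r_1)$-admissible. The empty profile allows only zero returns and stays empty.

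**The Minimax Option Price.** The value of the game is defined by $V^{(0)}(S;\boldsymbol\zeta)=g(S)$ and

$$V^{(n)}(S;\boldsymbol\zeta)=\inf_{\Delta\in\mathbb R}\ \sup_{|r|\le\zeta_1}\ \Big\{-\Delta r+V^{(n-1)}\big(S(1+r);\boldsymbol\zeta\ominus r\big)\Big\}. \tag{3}$$

For the profile $(\zeta,\dots,\zeta,\eta)$, this is the recursion that defines the value $V^{(n)}_\zeta(S;c)$ in [1].

## 4 Exact Results

We consider payoffs $g:[0,\infty)\to\mathbb R$ with three properties:

1. $g$ is convex.
2. $g$ is Lipschitz.
3. $g$ is *single-peaked*: for some $K>0$, the measure $S^3g''(dS)$ consists of a possible atom at $K$ and a density that is nondecreasing on $(0,K)$ and nonincreasing on $(K,\infty)$.

Calls, puts and straddles have all three. Define

$$U(\,\cdot\,;\boldsymbol\zeta)=T_{\zeta_m}\cdots T_{\zeta_2}T_{\zeta_1}\,g .$$

The outermost operator describes the phase played first, so the smallest jump comes first. Our main result is that $U$ is the minimax price.

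**Theorem 1.** *Let $g$ be convex, Lipschitz and single-peaked. For every profile $\boldsymbol\zeta$ and every $S>0$,*

$$\lim_{n\to\infty}V^{(n)}(S;\boldsymbol\zeta)=\sup_nV^{(n)}(S;\boldsymbol\zeta)=U(S;\boldsymbol\zeta).$$

*An Investor who holds $\Delta=S\,\partial U/\partial S$, evaluated at the current price and the remaining profile, loses at most $U(S;\boldsymbol\zeta)$ on every admissible path of any length.*

**Corollary 1.** *Let $0<\zeta<1$ and $c=m\zeta^2+\eta^2$ with $0\le\eta<\zeta$. For $g$ as above, the value of the game in [1] satisfies*

$$\lim_{n\to\infty}V^{(n)}_\zeta(S;c)=T_\eta T_\zeta^{\,m}g(S).$$

*For the call and $m\ge1$, there are a threshold $K_m$ and polynomials $p_m^\pm$ of degree less than $m$ such that*

$$T_\zeta^{\,m}g_{\rm EC}(S)=\begin{cases}S^{1/\zeta}\,p_m^-(\log S),&S\le K_m,\\ S-K+S^{-1/\zeta}\,p_m^+(\log S),&S\ge K_m.\end{cases}$$

Appendix D gives the recursion for these quantities. Each step integrates two polynomials and solves one scalar equation. By [1], this call price tends to the Black-Scholes price as $\zeta\to0$ with $c$ fixed.

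The answer is especially simple in the *additive* game, where the Investor's loss is $|x+\sum_ir_i|-\sum_i\Delta_ir_i$ and the entries of a profile may have any size. Let $\xi_1,\dots,\xi_m$ be independent exponentials with mean one, and set

$$Z_0=0,\qquad Z_i=\zeta_i\xi_i+(Z_{i-1}-\zeta_i)^+,\qquad Z=Z_m .$$

**Theorem 2.** *The value of the $n$-round additive game is at most $\bar U(x;\boldsymbol\zeta)=\mathbb E\max\{|x|,Z\}$ and converges to it as $n\to\infty$. For the profile consisting of $m$ ones,*

$$\bar U(x;\boldsymbol\zeta)=|x|+\sum_{j=0}^{m-1}\frac{(|x|+j)^j}{j!}\,e^{-|x|-j}. \tag{4}$$

For example, with $x=0$, unit jumps and budget $4$, the value is about $1.863$. The Gaussian value is about $1.596$, and the value without a jump bound is $2$.

The additive game with $x=0$ and $|\Delta_i|\le1$ is prediction with two experts. The $r_i$ are the differences between the experts' losses, and the regret is half the Investor's loss. Our hedge satisfies $|\Delta_i|\le 1$, so Theorem 2 gives an exact form of a second-order regret bound in the spirit of [4].

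Martingales with bounded realized variance satisfy exponential inequalities, such as those in [7]. Theorem 2 gives the best possible comparisons in the convex and increasing convex orders.

**Corollary 2.** *Let $M$ be a martingale with $M_0=0$ whose increments are almost surely $\boldsymbol\zeta$-admissible. Then for all $n$, $x\in\mathbb R$ and $y\ge0$,*

$$\mathbb E|x+M_n|\le\mathbb E|x+\varepsilon Z|,\qquad \mathbb E\Big(\max_{0\le i\le n}M_i-y\Big)^+\le\mathbb E(Z-y)^+,$$

*where $\varepsilon$ is an independent uniform sign. For each $x$ and $y$, the right side is the supremum of the left side over $M$ and $n$.*

**Remark.** The third condition on $g$ cannot be dropped. Let $g$ be a put plus a call with a much higher strike. Well between the strikes, any one phase can reach only one of the two options. So $T_\zeta g$ is there the larger of their one-jump prices, and it has a corner where these cross. At the corner Nature can first play a fair return $\pm\epsilon$, and then a phase of size $\sqrt{\zeta^2-\epsilon^2}$. By (2) and put-call parity, this gains order $\epsilon$ and loses order $\epsilon^2$. The limiting value therefore exceeds $T_\zeta g$, and we do not determine it for such payoffs.

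Theorem 1 follows from a lower bound, proved by discretizing the phases, and an upper bound, which takes most of the work.

## 5 Lower Bound

The lower bound needs neither convexity nor a single peak.

**Theorem 3.** *If $g$ is Lipschitz, then $\liminf_{n\to\infty}V^{(n)}(S;\boldsymbol\zeta)\ge U(S;\boldsymbol\zeta)$.*

By a *random path* we mean a finite martingale difference sequence $(r_i)$ that takes finitely many values.

**Lemma 4.** *Let $h$ be Lipschitz, $0<\zeta<1$ and $S,\epsilon>0$. There is a random path with $\sum_ir_i^2\le\zeta^2$ and $\mathbb E\,h\big(S\prod_i(1+r_i)\big)\ge T_\zeta h(S)-\epsilon$.*

*Proof.* Choose $\sigma,\tau$ within $\epsilon/2$ of the supremum in (1). For an integer $N$, put $t=\tau/N$ and $\zeta'=\zeta/\sqrt{1+\tau^2/N}$.

In each of the first $N$ rounds, as long as no jump has occurred, jump by $\sigma\zeta'$ with probability $t/(1+t)$, and otherwise play $-\sigma\zeta't$. After a jump play zeros. If no jump occurs, play a fair $\pm\zeta'$ in round $N+1$.

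All conditional means vanish, and $\sum_ir_i^2\le\zeta'^2(1+Nt^2)=\zeta^2$. As $N\to\infty$, the product $\prod_i(1+r_i)$ stays bounded and converges in distribution to $Y_{\sigma,\tau}$. A large $N$ therefore suffices. ∎

*Proof of Theorem 3.* We claim that for every $\epsilon>0$ some admissible random path has expected payoff at least $U(S;\boldsymbol\zeta)-m\epsilon$. The case $m=0$ is trivial.

For $m\ge1$, apply Lemma 4 with size $\zeta_m$ and $h=U(\,\cdot\,;(\zeta_1,\dots,\zeta_{m-1}))$. From each of the finitely many resulting prices, continue with the path given by induction. A set of $l$ rounds that meets the first part has sum of squares at most $\zeta_m^2+c_{\min\{l,m\}-1}\le c_l$. Other sets are covered by the induction hypothesis. So the combined path is admissible, which proves the claim.

For large $n$, pad this path with zeros to length $n$. In (3), bound each supremum from below by the conditional expectation along the path. The terms $\Delta r$ have mean zero, so $V^{(n)}(S;\boldsymbol\zeta)\ge U(S;\boldsymbol\zeta)-m\epsilon$. ∎

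## 6 Upper Bound

We show that the hedge of Theorem 1 incurs no error in any round.

**Theorem 5.** *Let $g$ be convex, Lipschitz and single-peaked, and let $\boldsymbol\zeta$ be a nonempty profile. Then $U(\,\cdot\,;\boldsymbol\zeta)$ is continuously differentiable, and for all $S>0$ and $|r|\le\zeta_1$,*

$$U\big(S(1+r);\boldsymbol\zeta\ominus r\big)\le U(S;\boldsymbol\zeta)+rS\,U_S(S;\boldsymbol\zeta). \tag{5}$$

By Jensen's inequality, $g\le U(\,\cdot\,;\boldsymbol\zeta)$ for every profile. Summing (5) over the rounds therefore bounds the Investor's loss by the initial value of $U$, and induction in (3) gives $V^{(n)}\le U$. Together with Theorem 3, this proves Theorem 1.

### 6.1 Intuition

Let $U^{\rm BS}(S,c)$ be the Black-Scholes price. Carrying the Taylor expansion of [1] one term further gives

$$U^{\rm BS}(S+Sr,c-r^2)-U^{\rm BS}-rS\,U^{\rm BS}_S=-\frac{r^3}{3}\,\frac{\partial}{\partial S}\big(S^3U^{\rm BS}_{SS}\big)+O(r^4).$$

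So Nature profits from large downward jumps to the left of the peak of $S^3U^{\rm BS}_{SS}$, and from large upward jumps to its right. It can compensate these jumps by a drift, which costs almost no budget. This explains both the phases and the condition on $g$.

To prove (5) we must rule out every other use of the budget. A return $r$ between $\zeta_{j+1}$ and $\zeta_j$ replaces these two jumps by jumps of sizes $|r|$ and $\beta$, and moves the jump $r$ ahead of all the smaller ones. We will compare the two plans by a sequence of exchanges, each involving only two jumps.

### 6.2 Proof of Theorem 5

We begin with a test for bounding $T_\zeta h$.

**Lemma 6.** *Let $h$ be continuous and $u$ continuously differentiable. Suppose that, for all $S$ and both signs,*

$$h(S(1\pm\zeta))\le u(S)\pm\zeta Su'(S). \tag{6}$$

*Then $T_\zeta h\le u$. If, for some $S_*$, equality holds in (6) whenever $\pm(S-S_*)\ge0$, then $T_\zeta h=u$, and the phase whose drift ends at $S_*$ is optimal.*

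*Proof.* Put $S_t=Se^{-\sigma\zeta t}$. By (6), $-\frac{d}{dt}[e^{-t}u(S_t)]\ge e^{-t}h(S_t(1+\sigma\zeta))$. Averaging the two cases of (6) gives $u(S_\tau)\ge\mathbb E\,h(S_\tau(1+\varepsilon\zeta))$. Integrating over $[0,\tau]$ yields $u(S)\ge\mathbb E\,h(SY_{\sigma,\tau})$. Under the extra hypothesis, every step is an equality when $S_\tau=S_*$. ∎

**Symmetric coordinates.** If $\zeta=\tanh a$, then $1\pm\zeta=e^{\pm a}/\cosh a$. For $f$ on $\mathbb R$ and $h(S)=f(\log S)$, define

$$\mathsf T_af(x)=T_{\tanh a}\,h\,(e^x\cosh a).$$

In the coordinate $x$, a phase drifts at speed $\tanh a$ and then jumps by $\pm a$. Thus $\mathsf T_a$ commutes with translations and with the reflection $x\mapsto-x$. From now on

$$A=\tanh a,\qquad B=\tanh b,\qquad P=\tanh\rho,\qquad R=\tanh s .$$

Write $D=d/dx$, $\Lambda=D^2-1$ and $L=D\Lambda$. The kernel of $L$ is $\mathcal N=\operatorname{span}\{1,e^x,e^{-x}\}$. Define

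$$J_a^\pm u(z)=(u\pm Au')(z\mp a).$$

Condition (6) now reads $f\le J_a^\pm u$. On $\mathcal N$ the two operators agree: both fix constants and divide $e^{\pm x}$ by $\cosh a$. We write $J_a$ for this common map.

Say that $u\in C^2(\mathbb R)$ is *peaked at* $x_0$ if $\Lambda u$ is nondecreasing on $(-\infty,x_0]$ and nonincreasing on $[x_0,\infty)$. We use two classes of such functions.

- $\mathcal P$ consists of those for which both monotonicities are strict.
- For $a>0$, $\mathcal P_a$ consists of those $u\in\mathcal P$ that are $C^3$ on each of the two closed half-lines, with $e^{|x-x_0|/A}|Lu(x)|$ nondecreasing in $|x-x_0|$ on each.

Note that $\mathcal P_a\subseteq\mathcal P_s$ for $0<s\le a$.

If $u$ is peaked at $x_0$, its *osculating function* is the $p\in\mathcal N$ that agrees with $u$ to second order at $x_0$. We extend $J_a$ to such $u$ by

$$J_au(z)=\begin{cases}J_a^-u(z),&z\le x_0-a,\\ J_ap(z),&|z-x_0|\le a,\\ J_a^+u(z),&z\ge x_0+a.\end{cases}$$

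The pieces agree at the junctions. Both $J_0$ and $\mathsf T_0$ are the identity.

The next four lemmas are proved in Appendices A–C.

**Lemma 7.** *If $u$ is peaked, then $J_au\le\min\{J_a^+u,J_a^-u\}$.*

**Lemma 8.** *Let $f\in\mathcal P$ have peak $x_0$, and let $a>0$. Then $u=\mathsf T_af$ lies in $\mathcal P_a$, and $f\le J_au$. The peak $\theta$ of $u$ is the unique solution of $J_a^+f(\theta)=J_a^-f(\theta)$, and $|\theta-x_0|<a$. Moreover,*

$$u(x)\pm Au'(x)=f(x\pm a)\qquad\text{whenever }\pm(x-\theta)\ge0. \tag{7}$$

**Lemma 9.** *If $u\in\mathcal P_a$ and $0\le\rho\le a$, then $\mathsf T_\rho u\in\mathcal P_a$.*

**Lemma 10 (Exchange inequality).** *Let $u\in\mathcal P_a$ and $0\le\rho\le s\le a$. Define $b\in[\rho,a]$ by*

$$\cosh b\,\cosh s=\cosh a\,\cosh\rho. \tag{8}$$

*If $f$ is continuous and $f\le J_au$, then $\mathsf T_bf\le J_s\mathsf T_\rho u$.*

*Proof of Theorem 5.* We argue in three steps.

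**1. Exchanging jumps.** Let $f\in\mathcal P$ and $a_1\ge\dots\ge a_m>0=a_{m+1}$. Put $u_0=f$ and $u_i=\mathsf T_{a_i}u_{i-1}$. By Lemmas 8 and 9, $u_i\in\mathcal P_{a_1}$ for all $i\ge1$.

Let $a_{j+1}\le s\le a_j$ with $j\le m$, and define $b$ by (8) with $a=a_j$ and $\rho=a_{j+1}$. Lemma 8 gives $u_{j-1}\le J_{a_j}u_j$, so Lemma 10 gives

$$\mathsf T_bu_{j-1}\le J_su_{j+1}.$$

For $j+2\le i\le m$ we have $0<a_i\le s$. Lemma 10 with $a=s$ and $b=\rho=a_i$ shows that $h\le J_su_{i-1}$ implies $\mathsf T_{a_i}h\le J_su_i$. Hence the function $\tilde u=\mathsf T_{a_m}\cdots\mathsf T_{a_{j+2}}\mathsf T_bu_{j-1}$ is at most $J_su_m$. By Lemma 7,

$$\tilde u(x\pm s)\le u_m(x)\pm Ru_m'(x). \tag{9}$$

**2. Regular payoffs.** Suppose that $g$ is $C^2$ on $(0,\infty)$ and that $S^3g''$ is strictly increasing and then strictly decreasing. Put $f(x)=g(e^x)$. Then $S^3g''=e^x(f''-f')$, whose distributional derivative in $x$ is $e^xLf$. So $f\in\mathcal P$.

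Take $\tanh a_i=\zeta_i$ and $R=|r|$, and let $\kappa=\prod_i\cosh a_i$. Then $U(S;\boldsymbol\zeta)=u_m(x)$ with $x=\log(S/\kappa)$.

Let $\boldsymbol\zeta'$ be $\boldsymbol\zeta\ominus r$ with the entry $\beta$ replaced by $B$. By (8), its normalizing constant is $\kappa'=\kappa/\cosh s$. Hence $\log(S(1+r)/\kappa')=x\pm s$, with the sign of $r$. So (9) is exactly (5) with $\boldsymbol\zeta'$ in place of $\boldsymbol\zeta\ominus r$.

To compare these profiles, write (8) as $(1-B^2)(1-r^2)=(1-\zeta_j^2)(1-\zeta_{j+1}^2)$. This gives

$$(B^2-\beta^2)(1-r^2)=(\zeta_j^2-r^2)(r^2-\zeta_{j+1}^2)\ge0,$$

so $\beta\le B$. Assume $B>0$, since otherwise the profiles coincide. Let $h=T_{\zeta_{j-1}}\cdots T_{\zeta_1}g$. By Lemmas 7 and 8, $T_Bh$ satisfies (6) with size $B$. Since $h$ is convex, the same function satisfies (6) with every smaller size. Lemma 6 gives $T_\beta h\le T_Bh$. Therefore $U(\,\cdot\,;\boldsymbol\zeta\ominus r)\le U(\,\cdot\,;\boldsymbol\zeta')$, and (5) follows.

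**3. General payoffs.** The measure $g''$ is finite, and

$$g(S)=g(0)+g'(0)S+\int(S-y)^+g''(dy).$$

Modify $S^3g''$ as follows. Spread its atom over a short interval around $K$. Approximate the resulting density in $L^1(S^{-3}dS)$ by a continuous one with the same monotonicity. Then add a small multiple of $S^3e^{-3S/K}$.

Keeping the affine part fixed, we obtain regular payoffs $g_l$ with $g_l''\to g''$ weakly as finite measures. The functions $y\mapsto(S-y)^+/(1+S)$ are bounded by one and 1-Lipschitz, so $\|g_l-g\|\to0$. By nonexpansiveness, the corresponding prices $U_l$ converge locally uniformly to $U$, for every profile.

These prices are convex, so their first derivatives are locally bounded uniformly in $l$. Differentiating (7) shows that the same holds for their second derivatives when the profile is nonempty. Hence $U$ is $C^1$ and the first derivatives converge. Inequality (5) passes to the limit. ∎

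# Supplementary Material

The definitions of Section 6.2 are symmetric under reflection. We often argue to the right of a peak and obtain the left side by symmetry.

## A Proofs of Lemma 7 and Lemma 8

For $u\in C^2$, the function $\sinh(t)\,u'(z+t)-\cosh(t)\,u(z+t)$ has derivative $\sinh(t)\,\Lambda u(z+t)$. Integrating over $[-a,a]$ gives

$$J_a^+u(z)-J_a^-u(z)=\frac1{\cosh a}\int_0^a\sinh t\,\big[\Lambda u(z+t)-\Lambda u(z-t)\big]\,dt. \tag{10}$$

### A.1 Proof of Lemma 7

By symmetry it suffices to show $J_au\le J_a^+u$. This is an equality for $z\ge x_0+a$.

Let $\hat u$ equal $u$ to the left of $x_0$ and the osculating function to the right. Then $\hat u\in C^2$ and $\Lambda\hat u$ is nondecreasing. For $z\le x_0+a$, identity (10) gives

$$J_au(z)=J_a^-\hat u(z)\le J_a^+\hat u(z)=J_a^+u(z). \qquad ∎$$

### A.2 Proof of Lemma 8

The construction below is a hyperbolic version of the "cup" and "tangent domains" of [8, 10].

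**Lemma 11.** *Let $f\in\mathcal P$ have peak $x_0$, and let $a>0$. The function $\Phi=J_a^+f-J_a^-f$ has a unique zero $\theta$, and $|\theta-x_0|<a$. There is a unique $q\in\mathcal N$ such that $\psi=q-f$ and $\psi'$ vanish at both points $\theta\pm a$. Moreover $\psi\ge0$ and $\psi''(\theta\pm a)>0$, and $\theta$ and $q$ are $C^1$ functions of $a$.*

*Proof.* By (10), $\Phi$ is positive on $(-\infty,x_0-a]$ and negative on $[x_0+a,\infty)$. So it has a zero. Let $\theta$ be any zero.

A nonzero element of $\mathcal N$ is $e^{-x}$ times a polynomial of degree at most two in $e^x$, so it has at most two zeros counted with multiplicity. Hence there is a unique $q\in\mathcal N$ with $\psi(\theta\pm a)=\psi'(\theta+a)=0$. Since $J_a^+q=J_a^-q$ and $\Phi(\theta)=0$, we also have $\psi'(\theta-a)=0$.

Because $\Lambda q$ is constant, $\Lambda\psi$ is strictly decreasing and then strictly increasing. Integration by parts shows that it is orthogonal to $e^x$ and $e^{-x}$ on $[\theta-a,\theta+a]$. Testing against $\cosh x$ shows that it changes sign inside this interval. Testing against $\sinh(x-y)$ rules out a single change at $y$. So there are interior points $y_1<y_2$ such that $\Lambda\psi$ is negative between them and positive outside $[y_1,y_2]$. In particular $\psi''(\theta\pm a)>0$.

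For $x\ge y_2$,

$$\psi(x)=\int_{\theta+a}^x\sinh(x-y)\,\Lambda\psi(y)\,dy\ge0,$$

and similarly for $x\le y_1$. A negative minimum in $(y_1,y_2)$ would have $\Lambda\psi>0$, which is impossible. Thus $\psi\ge0$.

Finally, $\Phi'(\theta)=-A[\psi''(\theta-a)+\psi''(\theta+a)]<0$ at every zero, so the zero is unique. Since $\Phi$ is jointly $C^1$ in its argument and in $a$, the implicit function theorem shows that $\theta$, and hence $q$, is $C^1$ in $a$. ∎

*Proof of Lemma 8.* Take $\theta,q,\psi$ from Lemma 11. Define $G$ by $G(\theta)=0$ and

$$G(x)\pm AG'(x)=\psi(x\pm a)\qquad\text{for }\pm(x-\theta)\ge0. \tag{11}$$

Then $G$ is $C^3$ on each side of $\theta$, and $G'(\theta)=G''(\theta)=0$ from both sides. Put $u=J_a^{-1}q-G$. This function is $C^2$ and satisfies (7).

On $[\theta,\infty)$ let $\nu=LG=-Lu$. Applying $\Lambda$ to (11) gives

$$\Lambda G(x)+A\nu(x)=\Lambda\psi(x+a).$$

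Thus $\nu(\theta)=\psi''(\theta+a)/A>0$. The right side is increasing, because $x+a>x_0$. So $\nu+AD\nu\ge0$ as a measure, which means that $e^{x/A}\nu$ is nondecreasing. In particular $\nu>0$. By symmetry, $u\in\mathcal P_a$ with peak $\theta$.

The osculating function of $u$ is $J_a^{-1}q$. Hence $J_au$ equals $q$ on $[\theta-a,\theta+a]$ and $f$ elsewhere, so $f\le J_au$. By Lemma 7, equation (7) and Lemma 6, $u=\mathsf T_af$. ∎

## B Proof of Lemma 9

Let $k(x)=(\cosh x-1)\mathbf 1\{x>0\}$. This is the fundamental solution of $L$ that vanishes on the negative axis. Since $k'/k=\coth(x/2)$ for $x>0$, the function $k$ is log-concave there, and

$$k(x)\le Pk'(x)\qquad\text{for }x\le2\rho. \tag{12}$$

The case $\rho=0$ of the lemma is trivial, and $\rho=a$ follows from Lemma 8. So let $0<\rho<a$.

Apply the construction of Appendix A.2 to $u$ with size $\rho$, obtaining $\theta$, $\psi$ and $\nu=-L\mathsf T_\rho u$. Let $\mu=-Lu=L\psi$. If $y$ lies to the right of the peak of $u$, then $u\in\mathcal P_a$ implies

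$$\mu(y-t)^+\le e^{t/A}\mu(y)\qquad(t\ge0). \tag{13}$$

Since $\psi$ has a double zero at $\theta+\rho$, variation of constants for $L$ gives

$$0=\psi(\theta-\rho)=\psi''(\theta+\rho)\,k(2\rho)-\int_0^{2\rho}k(2\rho-t)\,\mu(\theta+\rho-t)\,dt .$$

By (12), $k(2\rho-t)\le e^{-t/P}k(2\rho)$. Therefore

$$P\nu(\theta)=\psi''(\theta+\rho)\le\int_0^\infty e^{-t/P}\mu(\theta+\rho-t)^+\,dt .$$

For $x\ge\theta$ we have $\nu+P\nu'=\mu(x+\rho)$. Solving this equation and using the last bound and (13),

$$\nu(x)\le\frac1P\int_0^\infty e^{-t/P}\mu(x+\rho-t)^+\,dt\le\frac{A}{A-P}\,\mu(x+\rho).$$

Hence $P(\nu+A\nu')=A\mu(x+\rho)-(A-P)\nu\ge0$. So $e^{x/A}\nu$ is nondecreasing on $[\theta,\infty)$. The left side is symmetric. ∎

## C Proof of Lemma 10

If $b=0$, then $\rho=0$ and $s=a$, and there is nothing to prove. Assume $b>0$.

We first bound $\mathsf T_bf$ by an explicit function $w$ (Appendix C.1). We then vary $\rho$ and $s$, keeping (8) fixed, and find where $J_s\mathsf T_\rho u$ is smallest (Appendix C.2). The critical case is estimated in Appendix C.3, and Appendix C.4 completes the proof.

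### C.1 An Explicit Upper Bound

For $p\in\mathcal N$, the function $J_b^{-1}p$ gives equality everywhere in the test of Lemma 6. So every phase assigns the same value to $p$, and $\mathsf T_b(f-p)=\mathsf T_bf-J_b^{-1}p$. By (8), $J_b^{-1}J_a=J_sJ_\rho^{-1}$ on $\mathcal N$. Replacing $(u,f)$ by $(u-p,f-J_ap)$ therefore changes neither the hypothesis nor the conclusion.

After a translation, we may thus assume that $u$ has peak $0$ and osculating function $0$. Write $u=-G_+-G_-$, where $G_\pm=-u\,\mathbf 1\{\pm x>0\}$. Then $G_+=k*\mu$ with $\mu=-Lu\,\mathbf 1\{x>0\}\ge0$. So $G_+\ge 0$, and by symmetry $u\le0$.

Since $u\in\mathcal P_a$, the distribution $\pi=(1+AD)\mu$ is a nonnegative measure on $[0,\infty)$. Set

$$F=(1+AD)G_+=k*\pi .$$

Let $I_b$ be convolution with $B^{-1}e^{-x/B}\mathbf 1\{x>0\}$. It inverts $1+BD$ on functions that vanish near $-\infty$. Define $I_a$ similarly, so that $G_+=I_aF$. Put

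$$w_+(z)=(I_bF)(z-a+b).$$

This function is nonnegative and $C^2$, and it vanishes on $(-\infty,0]$. It satisfies $Lw_+\ge0$ and $J_b^+w_+=J_a^+G_+$.

Define $w_-$ from $G_-$ by reflection, and let $w=-w_+-w_-$. Then $w$ is peaked at $0$ with osculating function $0$, and $J_bw=J_au\ge f$. Lemmas 6 and 7 give $\mathsf T_bf\le w$. It remains to prove

$$w\le J_s\mathsf T_\rho u. \tag{14}$$

### C.2 Varying the Two Jumps

The function $w$ depends only on $u$, $a$ and $b$. Fix these, and let $\lambda=\cosh a/\cosh b$. Let $\rho$ range over $[0,b]$, and define $s=s(\rho)$ by $\cosh s=\lambda\cosh\rho$. Then (8) holds and $\rho\le s\le a$ throughout.

Let $v=\mathsf T_\rho u$, let $\theta=\theta(\rho)$ be its peak, and put

$$H(\rho,z)=J_sv(z).$$

**Lemma 12.** *For fixed $z$, the function $\rho\mapsto H(\rho,z)$ is continuous on $[0,b]$. It is nondecreasing on intervals where $|z-\theta|<s$, and nonincreasing on intervals where $|z-\theta|>s$.*

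*Proof.* We use $q,\psi,G$ from Appendix A.2, for the function $u$ and size $\rho$. A dot denotes $\partial/\partial\rho$.

*Continuity.* For $\rho>0$ this follows from the construction. As $\rho\to0$ we have $|\theta|<\rho$. By Rolle's theorem, each of $\psi,\psi',\psi''$ vanishes somewhere in $[-2\rho,2\rho]$. Since $u$ vanishes to second order at $0$, this forces $q\to0$. For $x\ge\theta$,

$$G(x)=\int_0^{(x-\theta)/P}e^{-t}\,\psi(x+\rho-Pt)\,dt,$$

and the same formula holds with $G',\psi'$ in place of $G,\psi$. Hence $v\to u$ and $v'\to u'$ locally uniformly, which gives continuity at $0$.

*The region $|z-\theta|<s$.* Here $H=J_sJ_\rho^{-1}q$. The map $J_sJ_\rho^{-1}$ divides exponentials by $\lambda$ and fixes constants, so it does not depend on $\rho$.

Differentiating $\psi(\theta\pm\rho)=0$ gives $\dot q(\theta\pm\rho)=0$. So for some number $\gamma$,

$$\dot q(x)=\gamma\,\big(\cosh\rho-\cosh(x-\theta)\big).$$

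Differentiating $\psi'(\theta\pm\rho)=0$ gives $\gamma\sinh\rho=\psi''(\theta\pm\rho)(1\pm\dot\theta)$ for both signs. At least one of $1\pm\dot\theta$ is positive, so $\gamma>0$. Therefore

$$\dot H=\frac\gamma\lambda\,\big(\cosh s-\cosh(z-\theta)\big)>0 .$$

*The region $z>\theta+s$.* For $x\ge\theta$, equation (7) reads $v+Pv'=u(x+\rho)$. We differentiate the solution of this equation, extended past $\theta$ by the same equation. It and its $x$-derivative are jointly $C^1$ in $(x,\rho)$. Using $\dot P=1-P^2$ and $u'(x+\rho)=v'+Pv''$, we obtain

$$\dot v+P\dot v'=Pv''+P^2v'.$$

In terms of $\phi=\dot v/P-v$, this says

$$\phi+P\phi'=\Lambda v\qquad(x\ge\theta). \tag{15}$$

The expression $v-Pv'-u(x-\rho)$ vanishes at $x=\theta(\rho)$, together with its $x$-derivative. This follows from the other half of (7), since the two pieces of $v$ agree to second order at $\theta$. Its $\rho$-derivative therefore vanishes there too, which gives

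$$\dot v-P\dot v'=Pv''-P^2v'\qquad\text{at }x=\theta.$$

That is, $\phi-P\phi'=\Lambda v$ at $\theta$. Comparing with (15), $\phi'(\theta)=0$. Differentiating (15) gives $\phi'+P\phi''=Lv\le0$. Hence $\phi'\le0$ on $[\theta,\infty)$.

Now $H=(v+Rv')(z-s)$, with $R\dot s=P$ and $\dot R=(1-R^2)\dot s$. Evaluating at $z-s$ and using (15),

$$\dot H=\dot v+R\dot v'-P(Rv'+v'')=P(\phi+R\phi'-\Lambda v)=P(R-P)\,\phi'\le0 .$$

The region $z<\theta-s$ is symmetric. ∎

### C.3 The Estimate at the Junction

**Lemma 13.** *For $0<\rho\le b$ we have $H(\rho,\theta+s)\ge-w_+(\theta+s)$.*

*Proof.* Put $\alpha=\theta+\rho\in(0,2\rho)$ and $\delta=s+b-a-\rho$, so that $w_+(\theta+s)=I_bF(\alpha+\delta)$. Equation (8) is equivalent to

$$\cosh(s+b)+\cosh(s-b)=\cosh(a+\rho)+\cosh(a-\rho).$$

Since $|s-b|\le a-\rho$, this gives $\delta\ge0$.

By (7), $v(\theta)\pm Pv'(\theta)=u(\theta\pm\rho)$. Since $R\ge P$ and $u\le0$,

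$$H(\rho,\theta+s)=\frac{R+P}{2P}\,u(\theta+\rho)-\frac{R-P}{2P}\,u(\theta-\rho)\ge-\frac{R+P}{2P}\,I_aF(\alpha).$$

It therefore suffices to prove

$$I_bF(\alpha+\delta)\ge\frac{R+P}{2P}\,I_aF(\alpha). \tag{16}$$

By log-concavity, $k(x+\delta)\ge\omega\,k(x)$ for $x\le2\rho$, where

$$\omega=\frac{k(2\rho+\delta)}{k(2\rho)}=\frac{\sinh^2(\rho+\delta/2)}{\sinh^2\rho}.$$

Both this inequality and (12) are preserved, on $(-\infty,2\rho]$, by convolution with a nonnegative measure on $[0,\infty)$. The first gives $I_bF(\alpha+\delta)\ge\omega I_bF(\alpha)$. The second, together with the operator identity

$$(B+P)I_b-(A+P)I_a=(A-B)\,I_aI_b\,(PD-1),$$

gives $(B+P)I_bF(\alpha)\ge(A+P)I_aF(\alpha)$. So (16) follows once we show

$$\frac{(R+P)(B+P)}{2P(A+P)}\le\omega. \tag{17}$$

By (8) and the formula $\tanh x+\tanh y=\sinh(x+y)/(\cosh x\cosh y)$, the left side of (17) equals

$$\frac{\sinh(s+\rho)\sinh(b+\rho)}{\sinh(2\rho)\sinh(a+\rho)} .$$

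Using (8) once more,

$$\begin{aligned}2\sinh(s+\rho)\sinh(b+\rho)&=\cosh(s+b+2\rho)+\cosh(s+b)-2\cosh a\cosh\rho\\&=2\cosh\rho\,\big[\cosh(a+2\rho+\delta)-\cosh a\big]\\&=4\cosh\rho\,\sinh(a+\rho+\delta/2)\,\sinh(\rho+\delta/2).\end{aligned}$$

The left side of (17) is thus

$$\frac{\sinh(a+\rho+\delta/2)}{\sinh(a+\rho)}\cdot\frac{\sinh(\rho+\delta/2)}{\sinh\rho}.$$

The ratio $\sinh(y+\delta/2)/\sinh y$ is nonincreasing in $y>0$, so this product is at most $\omega$. ∎

### C.4 Completing the Proof

We first check that $H(\rho,z)\ge w(z)$ in three situations.

1. **$\rho>0$ and $|z-\theta|=s$.** This is Lemma 13 and its reflection, since $w\le-w_\pm$.

2. **$\rho=0$ and $|z|\le s$.** Here $H=0\ge w$.

3. **$\rho=b$ and $|z-\theta|\ge s$.** Here $s=a$. For $z\ge\theta+a$ we have $H(b,z)=((1+AD)v)(z-a)$. For $x\ge\theta$ we have $x+b>0$, so (7) gives $((1+BD)v)(x)=-G_+(x+b)$. Hence
$$(1+BD)H(b,\cdot)=-F(\,\cdot-a+b)=-(1+BD)w_+$$
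on $[\theta+a,\infty)$. So $e^{z/B}\big(H(b,z)+w_+(z)\big)$ is constant there, and Lemma 13 shows that the constant is nonnegative. The left side is symmetric.

Now take any $(\rho,z)$. If $|z-\theta|\le s$, decrease $\rho$ until $|z-\theta|=s$ or $\rho=0$. If $|z-\theta|>s$, increase $\rho$ until $|z-\theta|=s$ or $\rho=b$. By Lemma 12, this does not increase $H$, and it ends in one of the three situations above. This proves (14), and with it Lemma 10. ∎

## D The Explicit Formulae

### D.1 Proofs of (2) and Corollary 1

Let $u$ be the right side of (2). Direct differentiation shows that it is $C^2$, with

$$S^3u''(S)=\frac{KS}{2\zeta}\,\min\{S/K_1,\,K_1/S\}^{1/\zeta}. \tag{18}$$

For $S\le K_1$ we have $u-\zeta Su'=0=g_{\rm EC}(S(1-\zeta))$. On this range $u+\zeta Su'=2u$ is nonnegative, convex, and tangent at $K_1$ to $S(1+\zeta)-K$.

For $S\ge K_1$ we have $u+\zeta Su'=S(1+\zeta)-K=g_{\rm EC}(S(1+\zeta))$. On this range $u-\zeta Su'$ is convex, at least $S(1-\zeta)-K$, and tangent at $K_1$ to zero.

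So (6) holds with the required equalities, and Lemma 6 proves (2).

The first claim of Corollary 1 is Theorem 1 for the profile $(\zeta,\dots,\zeta,\eta)$. For the second, (18) is strictly increasing and then strictly decreasing, so Lemma 8 applies at every later step.

Let $m\ge2$ and $h=T_\zeta^{m-1}g_{\rm EC}$, and write $S_\pm=S(1\pm\zeta)$. By Lemma 8, the next threshold $K_m$ is the unique root $S$ of

$$\zeta\,\big[S_+h'(S_+)+S_-h'(S_-)\big]=h(S_+)-h(S_-),$$

and $K_m(1-\zeta)<K_{m-1}<K_m(1+\zeta)$. Each half of (7) therefore involves only the corresponding piece of $h$. Solving (7) gives the stated form, with

$$(p_m^\pm)'(y)=\pm\,\zeta^{-1}(1\pm\zeta)^{\mp1/\zeta}\;p_{m-1}^\pm\big(y+\log(1\pm\zeta)\big).$$

The constants of integration are fixed by requiring both pieces to equal $\tfrac12[h(S_+)+h(S_-)]$ at $S=K_m$. ∎

### D.2 Proof of Theorem 2

In the additive game, a phase of size $\zeta_i$ with threshold zero maps the absolute position $y$ to $\Pi_i(y)=(y-\zeta_i\xi_i)^++\zeta_i$. We have

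$$\max\{\Pi_i(y),Z_{i-1}\}=\max\{y,Z_i\}+\zeta_i(1-\xi_i),$$

and the last term has mean zero. By induction,

$$\bar U(x;\boldsymbol\zeta)=\mathbb E\,\Pi_1\circ\dots\circ\Pi_m(|x|). \tag{19}$$

The construction of Section 5, with sums in place of products, now shows that the lower limit of the values is at least $\bar U$.

For the upper bound, let $0<\epsilon<1$ and apply (9) with

$$f(x)=|x|+\epsilon^2e^{-|x|/\epsilon^2},\qquad a_i=\epsilon\zeta_i,\qquad s=\epsilon|r| .$$

This $f$ is even and lies in $\mathcal P$, since $\Lambda f=(\epsilon^{-2}-\epsilon^2)e^{-|x|/\epsilon^2}-|x|$. All its iterates are even, so every threshold is zero.

Consequently $u_m(\epsilon x)/\epsilon$ is given by (19) with two changes. The term $\zeta_i\xi_i$ becomes $\epsilon^{-1}\tanh(\epsilon\zeta_i)\xi_i$, and the function $f(\epsilon\,\cdot)/\epsilon$ is applied at the end. So $u_m(\epsilon x)/\epsilon$ is convex in $x$ and tends to $\bar U(x;\boldsymbol\zeta)$ as $\epsilon\to0$.

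Since $Z$ is positive and has no atoms, $\bar U$ is differentiable, with $\bar U_x=\operatorname{sign}(x)\,\mathbb P(Z<|x|)$. By convexity the derivatives converge as well. Also $b/\epsilon\to\beta$ by (8), so $\tilde u(\epsilon x)/\epsilon\to\bar U(x;\boldsymbol\zeta\ominus r)$. Dividing (9) by $\epsilon$ and passing to the limit gives

$$\bar U(x+r;\boldsymbol\zeta\ominus r)\le\bar U(x;\boldsymbol\zeta)+r\,\bar U_x(x;\boldsymbol\zeta). \tag{20}$$

Since $|x|\le\bar U$, summing over the rounds proves the upper bound.

It remains to prove (4). Write $\bar U_m$ for the value with $m$ ones. By (19), on $x\ge0$ it is the unique solution of

$$\bar U_m+\bar U_m'=\bar U_{m-1}(x+1),\qquad \bar U_m'(0)=0,$$

starting from $\bar U_0(x)=x$. Let $h_j(x)=(x+j)^je^{-x-j}/j!$. Then $h_0+h_0'=0$ and $h_0'(0)=-1$. For $j\ge1$ we have $h_j+h_j'=h_{j-1}(x+1)$ and $h_j'(0)=0$. So $x+\sum_{j<m}h_j$ solves the same recursion. ∎

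### D.3 Proof of Corollary 2

Sum (20) along the increments $r_i$ of $M$ and take expectations. This gives

$$\mathbb E|x+M_n|\le\mathbb E\max\{|x|,Z\}=\mathbb E|x+\varepsilon Z| .$$

The random paths used for the lower bound in Theorem 2 show that this is sharp.

For the maximum, set $X_0=y$ and $X_i=X_{i-1}-\operatorname{sign}(X_{i-1})\,r_i$, with $\operatorname{sign}(0)=1$. This is a martingale with admissible increments, and $|X_i|\ge(|X_{i-1}|-r_i)^+$.

The process $Q_i=\max\{y,M_0,\dots,M_i\}-M_i$ starts at $y$ and satisfies $Q_i=(Q_{i-1}-r_i)^+$. Hence $Q_n\le|X_n|$, and the first inequality gives

$$\mathbb E\max\{y,M_0,\dots,M_n\}=\mathbb E\,Q_n\le\mathbb E\max\{y,Z\}.$$

Subtracting $y$ proves the second inequality.

For its sharpness, consider the process that rises by $\zeta_i\xi_i$ and then drops by $\zeta_i$, for $i=m,\dots,1$ in turn. Its maximum is $Z$. Discretize each phase as in Lemma 4 with $\sigma=-1$, and let $N\to\infty$ and then $\tau\to\infty$. The resulting martingales are admissible, and their maxima converge in distribution to $Z$. Fatou's lemma completes the proof. ∎
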